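\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Viscosity Inequalities for $K$-Convex Semigroups]{A Short Proof of the Viscosity Inequalities for $K$-Convex Monotone Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note, we give a short proof of a theorem of Fuchs and Nendel: if a monotone semigroup is $K$-convex for a strongly right-continuous family $K$, then its orbits satisfy the viscosity sub- and supersolution inequalities associated with its generator. Both inequalities are read off from a single limit. The proof requires no auxiliary lemma and no continuity property of the semigroup. As a result, the lattice structure, the local convexity, and the sign condition on the orbit of zero can all be dropped. The original statement also asserts, through its definition of a solution, that the orbits are continuous. We show by an example that this clause does not follow from the hypotheses.
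\end{abstract}

\maketitle

\section{Introduction}

In this note, we revisit the link between a nonlinear monotone semigroup $S$ on a space $X$ and the abstract Cauchy problem
\begin{equation}\label{eq:cauchy}
 u'(t)=Lu(t)\quad\text{for }t>0,\qquad u(0)=u_0\in X,
\end{equation}
where the generator $L$ of $S$ takes values in a possibly larger space $Y$. Fuchs and Nendel \cite[Theorem 3.1]{FuNe25} showed that the orbit $t\mapsto S(t)u_0$ satisfies the viscosity inequalities for \eqref{eq:cauchy} under three assumptions: $X$ and $Y$ are locally convex vector lattices, $S(t)0\geq0$ for all $t\geq 0$, and $S$ is $K$-convex for a strongly right-continuous family of operators $K$. We give a proof of a few lines that uses only the last of these.

Viscosity solutions go back to Crandall and Lions \cite{CrLi83}. It is a classical principle that the viscosity inequalities follow from monotonicity together with consistency on test functions, cf.\ \cite[Chapter II]{FlSo06} for dynamic programming, \cite{BaSo91} for approximation schemes, and \cite{AGLM93,Bi01} for semigroups on spaces of continuous functions. Our proof follows this principle. The point to be settled is that the generator is defined at a fixed element of $X$, whereas a test function moves with time. Sublinear semigroups were treated in \cite{DeKuNe20,NeRo21}, and convex semigroups in \cite{GoNeRo24}. The notion of $K$-convexity was introduced in \cite{FuNe25} in order to include nonlinearities of $\inf$-$\sup$-type, and the proof given there is the only earlier one that we know in this generality.

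That proof first transfers strong right-continuity from $K$ to $S$, by means of a reflection at the origin, an estimate for lattice moduli, and an estimate for lattice seminorms \cite[Remark 2.4 c), Lemmas 2.5 and 2.8]{FuNe25}. It then combines this with a bound for difference quotients \cite[Lemma 2.6]{FuNe25} in two separate computations, one for each viscosity inequality. We keep the convex combination behind the latter bound and observe that the whole transfer step is unnecessary. Written in terms of $L_h:=(S(h)-\mathrm{id})/h$, the $K$-convexity inequality bounds each of $L_h\varphi(t)$ and $L_h\varphi(t-h)$ by $1-h$ times the other, up to a vanishing error, for every test function $\varphi$. This already gives consistency, and with it both inequalities at once.

One clause of the original statement needs a correction. In \cite[Definition 2.10]{FuNe25}, viscosity solutions are required to be continuous, so that \cite[Theorem 3.1]{FuNe25}, read literally, also asserts that every orbit is continuous. The proof given there does not address this assertion, and it is false in general, for the topology of $X$ as well as for that of $Y$. We prove the rest of the statement for every orbit, without assuming continuity. The literal statement therefore holds for exactly those orbits that are continuous.

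Section \ref{sec:setup} collects the definitions, and Section \ref{sec:main} contains Theorem \ref{thm:main} and its proof. Section \ref{sec:examples}, on which the proof does not depend, gives the counterexample to continuity and shows that $K$-convexity cannot be omitted.

\section{Setup and preliminaries}\label{sec:setup}

Throughout, $(Y,\tau_Y)$ is a real topological vector space with a vector space order $\leq$. No relation between the order and the topology is assumed. We write $Y'_+$ for the set of continuous linear functionals $\mu\colon Y\to\R$ such that $\mu v\geq0$ whenever $v\geq0$. We fix a linear subspace $X\subset Y$, carrying the induced order and a vector topology $\tau_X$ for which the inclusion $X\to Y$ is continuous. This covers the locally convex vector lattices of \cite{FuNe25}. Derivatives of $X$-valued functions are $\tau_X$-limits of difference quotients. If a topology is not Hausdorff, any choice of limits will do.

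The following notions are those of \cite[Section 2]{FuNe25}.

\begin{definition}[Monotone semigroup and generator]
A \emph{monotone semigroup} is a family $S=(S(t))_{t\geq0}$ of order-preserving maps $X\to X$ with $S(0)=\mathrm{id}$ and $S(t)S(s)=S(t+s)$ for $s,t\geq0$. For $h>0$ and $v\in X$, we put
\[
 L_hv:=\frac{S(h)v-v}{h}.
\]
The \emph{generator} of $S$ is given by $Lv:=\lim_{h\downarrow0}L_hv$ on the set $D(L)$ of all $v\in X$ for which this limit exists in $(Y,\tau_Y)$.
\end{definition}

\begin{definition}[$K$-convexity and strong right-continuity]
Consider maps $K(t)\colon X\to Y$ for $t\geq0$. We call $S$ \emph{$K$-convex} if
\[
 S(t)\big((1-\lambda)w+\lambda z\big)\leq(1-\lambda)S(t)w+\lambda K(t)z
\]
for all $t\geq0$, $w,z\in X$, and $\lambda\in[0,1]$. We call $K$ \emph{strongly right-continuous} if $K(h_n)z_n\to z$ in $\tau_Y$ whenever $0<h_n\to0$ and $z_n\to z$ in $(X,\tau_X)$.
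\end{definition}

We state the two ingredients of the solution concept separately.

\begin{definition}[Viscosity inequalities and viscosity solution]\label{def:viscosity}
Let $D\subset D(L)$ and $M\subset Y'_+$. A function $u\colon[0,\infty)\to X$ satisfies the \emph{$D$-$M$-viscosity inequalities} if the following implications hold for all $t>0$, all $\mu\in M$, and all differentiable $\varphi\colon(0,\infty)\to X$ with $\varphi(t)\in D$ and $\mu\varphi(t)=\mu u(t)$.
\begin{enumerate}[(i)]
 \item If $\varphi\geq u$ on $(0,\infty)$, then $\mu\varphi'(t)\leq\mu L\varphi(t)$.
 \item If $\varphi\leq u$ on $(0,\infty)$, then $\mu\varphi'(t)\geq\mu L\varphi(t)$.
\end{enumerate}
If, in addition, $u$ is continuous and $u(0)=u_0$, then $u$ is a \emph{$D$-$M$-viscosity solution} to \eqref{eq:cauchy}.
\end{definition}

\section{Main result}\label{sec:main}

The following is \cite[Theorem 3.1]{FuNe25}, under weaker hypotheses and with the role of continuity made explicit. Its predecessors for convex and sublinear semigroups are \cite[Theorem 6.2]{GoNeRo24}, \cite[Theorem 4.5]{NeRo21}, and \cite[Proposition 5.11]{DeKuNe20}.

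\begin{theorem}\label{thm:main}
Let $S$ be a monotone semigroup with generator $L$, and assume that $S$ is $K$-convex for a strongly right-continuous family $K$. Then, for all $D\subset D(L)$, $M\subset Y'_+$, and $u_0\in X$, the orbit $u(t):=S(t)u_0$ satisfies $u(0)=u_0$ and the $D$-$M$-viscosity inequalities. In particular, it is a $D$-$M$-viscosity solution to \eqref{eq:cauchy} if and only if it is continuous.
\end{theorem}

\begin{proof}
Clearly, $u(0)=u_0$. Let $t$, $\mu$, and $\varphi$ be as in Definition \ref{def:viscosity}, and let $0<h<\min\{1,t\}$. For $v,w\in X$ and $z:=w+(v-w)/h$, we have $v=(1-h)w+hz$. Subtracting this identity from the $K$-convexity inequality $S(h)v\leq(1-h)S(h)w+hK(h)z$ and dividing by $h$ gives
\begin{equation}\label{eq:key}
 L_hv\leq(1-h)L_hw+\big(K(h)z-z\big).
\end{equation}
Take for $v$ and $w$ the two points $\varphi(t)$ and $\varphi(t-h)$, in either order. As $h\downarrow0$, we then have $z\to\varphi(t)\pm\varphi'(t)$ in $\tau_X$. Hence $\mu(K(h)z-z)\to0$, by strong right-continuity along each sequence $h_n\to0$. The two instances of \eqref{eq:key} thus yield
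\begin{equation}\label{eq:squeeze}
 \frac{\mu L_h\varphi(t)+o(1)}{1-h}\leq\mu L_h\varphi(t-h)\leq(1-h)\,\mu L_h\varphi(t)+o(1),
\end{equation}
and both bounds tend to $\mu L\varphi(t)$ because $\varphi(t)\in D(L)$. Since $\mu S(h)u(t-h)=\mu u(t)=\mu\varphi(t)$, it follows that
\begin{align*}
 \mu\bigg(\frac{S(h)\varphi(t-h)-S(h)u(t-h)}{h}\bigg)
 &=\mu L_h\varphi(t-h)-\mu\bigg(\frac{\varphi(t)-\varphi(t-h)}{h}\bigg)\\
 &\to\mu L\varphi(t)-\mu\varphi'(t)\quad\text{as }h\downarrow0.
\end{align*}
By monotonicity, the left-hand side is nonnegative if $\varphi\geq u$ and nonpositive if $\varphi\leq u$. This proves (i) and (ii).
\end{proof}

\begin{remark}
We point out where the saving comes from. The convex combination $v=(1-h)w+hz$ is a standard device for convex operators. In \cite[Lemma 2.6]{FuNe25}, the inequality that it produces is arranged as
\[
 \frac{S(h)v-S(h)w}{h}\leq K(h)z-S(h)w.
\]
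To pass to the limit on the right-hand side, one has to know that $S(h)w$ converges for the moving point $w=\varphi(t-h)$. This is the purpose of \cite[Lemmas 2.5 and 2.8]{FuNe25}, which are the only places where the lattice seminorms and the condition $S(t)0\geq0$ enter. In the arrangement \eqref{eq:key}, the term $S(h)w=w+hL_hw$ is expressed through the very quantity that is being estimated. It only changes a coefficient from $1$ to $1-h$, and nothing has to be known about it in advance.
\end{remark}

\section{Examples}\label{sec:examples}

In this section, we give two examples that mark the limits of Theorem \ref{thm:main}.

\subsection{A discontinuous orbit}\label{sec:shift}

Let $Y=\R^{\R}$ with the pointwise order and the product topology, and let $X$ be the sublattice of bounded right-continuous functions with the supremum norm. The shifts
\[
 \big(S(t)v\big)(x):=v(x+t)
\]
form a linear monotone semigroup on $X$. In particular, $S(t)0=0$, and $S$ is $K$-convex for $K:=S$. If $0<h_n\to0$ and $z_n\to z$ in $X$, then
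\[
 \big|\big(K(h_n)z_n\big)(x)-z(x)\big|\leq\|z_n-z\|_\infty+|z(x+h_n)-z(x)|\to0\quad\text{for all }x\in\R,
\]
so $K$ is strongly right-continuous. Let $M$ consist of the point evaluations and $D\subset D(L)$ of the bounded differentiable functions. Then all hypotheses of \cite[Theorem 3.1]{FuNe25} are met. However, for $u_0:=\one_{[1,\infty)}\in X$, the function
\[
 t\mapsto\big(S(t)u_0\big)(0)=\one_{[1,\infty)}(t)
\]
jumps at $t=1$. The orbit of $u_0$ is therefore continuous neither in $\tau_Y$ nor in $\tau_X$.

\subsection{A continuous semigroup without $K$-convexity}\label{sec:nonconvex}

Let $X=Y=\R^2$ with the componentwise order and the usual topology, and put
\[
 S(t)x:=\bigg(x_1+\int_0^t\one_{[0,\infty)}(x_2+s)\,\mathrm{d}s,\ x_2+t\bigg).
\]
This is a monotone semigroup with $S(t)0\geq0$, and it is jointly continuous in $(t,x)$. Its generator is $Lx=(\one_{[0,\infty)}(x_2),1)$ on $D(L)=\R^2$. The orbit of $u_0:=(0,-1)$ is $u(s)=((s-1)^+,s-1)$, and $\varphi(s):=(0,s-1)$ satisfies $\varphi\leq u$ and $\varphi(1)=u(1)$. For $\mu x:=x_1$, we find that
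\[
 \mu\varphi'(1)=0<1=\mu L\varphi(1),
\]
so that (ii) of Definition \ref{def:viscosity} fails. Here $\mu L_h\varphi(1-h)=0$ and $\mu L_h\varphi(1)=1$, in violation of the lower bound in \eqref{eq:squeeze}. Hence the $K$-convexity hypothesis in Theorem \ref{thm:main} cannot be replaced by continuity of the semigroup.

\end{document}
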